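# Lipschitz Equality Constraints in Feasible Descent Methods: Convergence and Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

Lawrence and Tits combined a feasible SQP method with the exact penalty scheme of Mayne and Polak. For continuously differentiable data satisfying a global linear independence condition, they proved that bounded sequences of iterates accumulate only at KKT points. We obtain the same conclusion, with probability one, for a randomized method and data that are only locally Lipschitz. Besides bounded iterates, we need only a condition of Mangasarian–Fromovitz type at the accumulation points. All iterates satisfy the inequality constraints, and the penalty parameter stays finite.

Under uniform versions of these hypotheses, and with the objective bounded below, the method finds a $(\delta,\epsilon)$-KKT point, a nearly feasible point at which the Lagrangian is Goldstein stationary. With $m$ constraints and any number of variables, the expected number of evaluations is $O(\delta^{-1}\epsilon^{-4}\log(m+2))$. We also prove that every randomized method needs at least a constant times $\delta^{-1}\epsilon^{-4}$ evaluations in the worst case, a factor $1/\epsilon$ more than without constraints. This lower bound holds for small $\delta\ge\epsilon^2$, with numbers of variables and equality constraints polynomial in $1/\epsilon$.

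KEY WORDS: Nonsmooth optimization, equality constraints, feasible iterates, exact penalty, oracle complexity

## 1 INTRODUCTION

*Notation.* Norms are Euclidean, and inequalities between vectors hold componentwise. We write $z^j$ for a component of $z$, $\mathbf 1$ for a vector of ones, and $s^+=\max\{s,0\}$. If $\ell$ is locally Lipschitz, $\partial\ell(x)$ is its generalized gradient [4]. Following Goldstein [7], $\partial_\delta\ell(x)$ is the convex hull of the union of the sets $\partial\ell(y)$ with $\|y-x\|\le\delta$.

We study

$$\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad f_j(x)=0,\ j=1,\dots,m_e,\qquad g_j(x)\le0,\ j=1,\dots,m_i. \tag{P}$$

Put $m=m_e+m_i$, $f=(f_1,\dots,f_{m_e})$, $h=(f,g)$ and $F=(f_0,h)$. Let $\Omega$ be the feasible set. Mayne and Polak [12] proposed to solve (P) by minimizing

$$\phi_c(x)=f_0(x)-c\sum_{j=1}^{m_e}f_j(x)\qquad\text{over}\qquad\tilde\Omega=\{x\mid h(x)\le0\},$$

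raising $c$ when necessary. Lawrence and Tits [11] built this scheme into a feasible sequential quadratic programming (SQP) method. Their main result [11, Theorem 3.6] says that, if the iterates are bounded, all accumulation points are Karush–Kuhn–Tucker (KKT) points of (P). It assumes that $F$ is continuously differentiable and that, everywhere on $\tilde\Omega$, the gradients of the equality constraints and active inequality constraints are linearly independent. Tits et al. [15] later weakened the independence assumption at infeasible points, still for smooth data.

Our purpose is to remove differentiability. Methods exist for Lipschitz inequality constraints [5, 8, 14], and those of [8, 14] have feasible iterates. It is not enough to apply one of them to $\phi_c$, because their optimality conditions use a separate generalized gradient for each function. Take $f_0(s,t)=s$ and $f_1(s,t)=t-|s|$. Then $0\in\partial\phi_c(0)+c\,\partial f_1(0)$ for every $c\ge1/2$, and $0\in\partial(f_0+c|f_1|)(0)$ for every $c\ge1$. Yet $0\notin\partial(f_0+\mu f_1)(0)$ for every $\mu$. Both reformulations thus create a stationary point that (P) does not have.

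Among methods that admit Lipschitz equalities, the closest result is that of Xu, Ye and Zhang [17]. Their SQP method reaches Clarke stationary points along a selected subsequence. It requires smoothing functions for the data and does not keep iterates feasible. Xiao et al. [16] treat path-differentiable data, with a weaker condition involving the linear span of a set of generalized Jacobians. Audet et al. [1] prove feasibility in the limit when equalities are present, and Clarke stationarity when they are absent. These convergence results are asymptotic.

Without constraints, a point with $\operatorname{dist}(0,\partial_\delta f_0(x))\le\epsilon$ can be found in $O(\delta^{-1}\epsilon^{-3})$ evaluations, in any dimension [18, 6]. This order is optimal for zero-respecting methods [9], while deterministic methods need a number of evaluations exponential in the dimension [10]. Grimmer and Jia [8] attain the same order under inequality constraints, with separate generalized gradients.

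We prove three results, all for the stronger requirement that the Lagrangian itself be stationary.

1. The conclusion of [11, Theorem 3.6] holds almost surely for Algorithm 1 below when $F$ is locally Lipschitz, the iterates are bounded, and the accumulation points satisfy a Mangasarian–Fromovitz type condition (Theorem 3.6).
2. Under the uniform Assumption 2, an approximate KKT point in $\tilde\Omega$ costs $O(\delta^{-1}\epsilon^{-4}\log(m+2))$ expected evaluations (Theorem 3.7).
3. For small $\delta\ge\epsilon^2$, and with $n$ and $m_e$ unrestricted, the worst-case cost under Assumption 2 with a feasible start has exact order $\delta^{-1}\epsilon^{-4}$ (Theorem 4.1 and Corollary 4.5).

Section 2 states the method and Section 3 analyzes it. Section 4 contains the lower bound, and Section 5 lists what is left open.

## 2 ALGORITHM

**Assumption 1.** $F$ is locally Lipschitz on $\mathbb R^n$, and a point $x_0\in\tilde\Omega$ is given.

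For $w\in\mathbb R^{1+m}$, define

$$F_w=\langle w,F\rangle,\qquad \pi_\delta(x,w)=\operatorname{dist}(0,\partial_\delta F_w(x)).$$

We call $x$ a *$(\delta,\epsilon)$-KKT point* if there are $\mu\in\mathbb R^{m_e}$ and $\lambda,s\in\mathbb R^{m_i}$ such that

$$\lambda\ge0,\quad s\le0,\quad\langle\lambda,s\rangle=0,\quad \|(f(x),g(x)-s)\|\le\delta,\quad \pi_\delta(x,(1,\mu,\lambda))\le\epsilon .$$

A *KKT point* is a $(0,0)$-KKT point. This is Clarke's multiplier rule in normal form [4, Section 6.1], and for smooth data it is the usual notion.

We use three facts from [4, Chapter 2]. The set $\partial\ell(x)$ is the convex hull of the limits of gradients at nearby points, where any null set may be avoided. The map $\partial\ell$ is upper semicontinuous. Finally, $\partial(\ell_1+\ell_2)\subset\partial\ell_1+\partial\ell_2$. It follows that $\pi_\delta(x,\cdot)$ is $L$-Lipschitz if $F$ is $L$-Lipschitz near the ball concerned, and that

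$$y_k\to x,\quad\delta_k\to0,\quad w_k\to w,\quad\pi_{\delta_k}(y_k,w_k)\to0\quad\Longrightarrow\quad\pi_0(x,w)=0. \tag{1}$$

For $q\in\mathbb R^m$ with $q\le0$, define the polyhedral cone

$$K(q)=\{(\psi-a\mathbf 1,\lambda)\in\mathbb R^{m_e}\times\mathbb R^{m_i}\mid a\ge0,\ (\psi,\lambda)\ge0,\ \langle(\psi,\lambda),q\rangle=0\}.$$

A point $x\in\tilde\Omega$ is *regular* if $\pi_0(x,(0,u))>0$ for every nonzero $u\in K(h(x))$.

For smooth data and $x\in\Omega$, regularity is the Mangasarian–Fromovitz condition for (P). For smooth data and $x\notin\Omega$, it says that this condition holds for $\tilde\Omega$ and that $x$ is not a KKT point for minimizing $\sum_{j\ge1}|f_j|$ over $\tilde\Omega$. The latter requirement comes from [15]. Under the assumptions of [11], every point of $\tilde\Omega$ is regular.

To avoid the false stationary points of Section 1, we keep the multiplier vector $w$ fixed while gradients are averaged. The averaging loop is a variant of those in [18, 6] that needs no Lipschitz constant.

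**Procedure 1.**

*Data.* $y\in\mathbb R^n$, a unit vector $w$, $r>0$, $\epsilon\in(0,1]$.

*Step 0.* Set $j=1$. Let $V_1$ be the gradient of $F_w$ at a uniformly random point within distance $r$ of $y$.

*Step 1.* If $\|V_j\|\le j\epsilon$, return "stationary".

*Step 2.* Draw $b$ uniformly from the unit ball and set $d_j=(1-1/j)V_j/\|V_j\|+b/j$. If $F_w(y-rd_j)\le F_w(y)-\epsilon r/4$, return $y'=y-rd_j$.

*Step 3.* Draw $s$ uniformly from $[0,1]$ and set $V_{j+1}=V_j+\nabla F_w(y-srd_j)$. Increase $j$ by one and go to Step 1. □

The next procedure tries to bring $F(y)$ close to a convex set. Reducing a residual that includes a target value for the objective is an established device; see [3].

**Procedure 2.**

*Data.* $y\in\mathbb R^n$, a nonempty closed convex set $C\subset\mathbb R^{1+m}$, a tolerance $\rho>0$, a threshold $\epsilon\in(0,1]$.

*Step 0.* Set $t=1$.

*Step 1.* Let $p$ be the projection of $F(y)$ on $C$, and let $R=\|F(y)-p\|$. If $R\le\rho$, return $y$ and report *success*.

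*Step 2.* Call Procedure 1 with $w=(F(y)-p)/R$ and $r=t\epsilon R$. If it returns "stationary", return $(y,p,w)$ and report *failure*.

*Step 3.* If $\operatorname{dist}(F(y'),C)\le R-\epsilon r/8$, replace $y$ by $y'$. Otherwise halve $t$. Go to Step 1. □

Let $x\in\tilde\Omega$, $c\ge1$ and $\tau>0$. The *trial* $(x,c,\tau,\epsilon)$ is a run of Procedure 2 from $y=x$, with threshold $\epsilon$ and

$$\rho=\frac{\tau}{1+cm},\qquad C=\Big\{(z^0,z)\in\mathbb R\times\mathbb R^m\ \Big|\ z^0-c\sum_{j=1}^{m_e}z^j\le\phi_c(x)-2\tau,\ \ z\le-\rho\mathbf 1\Big\}.$$

When a trial fails, write $p=(p^0,q-\rho\mathbf 1)$, so that $q\le0$, and write $w=(w^0,u)$. The failure is *tight* if $q^j=0$ for all $j\le m_e$, and *loose* otherwise.

**Algorithm 1.**

*Parameters.* $\tau_0>0$, $\epsilon_0\in(0,1]$. Put $\tau_i=4^{-i}\tau_0$ and $\epsilon_i=2^{-i}\epsilon_0$.

*Data.* $x_0\in\tilde\Omega$.

*Step 0: Initialization.* Set $k=0$ and $c_0=1$.

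*Step 1: Search.* Set $\bar x=x_k$ and $c_{k+1}=c_k$. For the levels $i=0,1,\dots,k$ in turn, make the trial $(x_k,c_k,\tau_i,\epsilon_i)$.

i. If it succeeds, set $\bar x=y$ and go to Step 2.

ii. If it ends in a loose failure and $c_k\epsilon_i\le1$, set $c_{k+1}=2c_k$ and go to Step 2.

*Step 2: Update.* Choose $x_{k+1}\in\tilde\Omega$ with $\phi_{c_{k+1}}(x_{k+1})\le\phi_{c_{k+1}}(\bar x)$, for instance $x_{k+1}=\bar x$. Increase $k$ by one and go to Step 1. □

The test $c_k\epsilon_i\le1$ is adapted from the safeguard in [11] against unbounded growth of the penalty parameter. On smooth problems, the freedom in Step 2 can be used to take a feasible SQP step.

## 3 CONVERGENCE ANALYSIS

An *evaluation* returns the value of $F$ at a point and, when it exists, the Jacobian. We first show that both procedures terminate.

**PROPOSITION 3.1.** *Let $F$ be $L$-Lipschitz, $L\ge1$, near the closed ball of center $y$ and radius $r$. Then Procedure 1 is almost surely well defined, and its final index $J$ satisfies $\mathbb E J\le25L^2/\epsilon^2$. If it returns "stationary", then $\pi_r(y,w)\le\epsilon$.*

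*Proof.* Since $\|d_j\|\le1$, we have $V_j/j\in\partial_rF_w(y)$. This gives the last claim, and also $\|V_j\|\le jL$. The vector $d_j$ has a density, so by the theorems of Rademacher and Fubini, $F$ is almost surely differentiable at each sampled point.

Condition on the history up to the start of Step 3, and let $v=V_{j+1}-V_j$. The test in Step 2 has failed, so

$$\mathbb E\langle v,d_j\rangle=\frac{F_w(y)-F_w(y-rd_j)}{r}<\frac\epsilon4 .$$

Since $d_j$ is within $2/j$ of $V_j/\|V_j\|$, we get $\mathbb E\langle v,V_j\rangle\le\epsilon\|V_j\|/4+2L^2$. Hence

$$\mathbb E\|V_{j+1}\|^2\le\|V_j\|^2+\epsilon\|V_j\|/2+5L^2. \tag{2}$$

Let $M_j=(\|V_j\|^2+100L^4/\epsilon^2)^{1/2}$. By (2), $\mathbb EM_{j+1}^2\le M_j^2+\epsilon M_j$, and so $\mathbb EM_{j+1}\le M_j+\epsilon/2$.

Let $J'=\min\{J,k\}$ for an integer $k\ge1$. Summing the increments and taking total expectations gives

$$\mathbb EM_{J'}\le L+10L^2/\epsilon+(\epsilon/2)\,\mathbb E(J'-1).$$

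Step 1 did not stop before index $J'$, so $M_{J'}\ge\epsilon(J'-1)-L$. Thus $\mathbb E(J'-1)\le4L/\epsilon+20L^2/\epsilon^2$. Let $k\to\infty$. □

**PROPOSITION 3.2.** *Start Procedure 2 at $y_0$, and let $R_0=\operatorname{dist}(F(y_0),C)$. Let $F$ be $L$-Lipschitz, $L\ge1$, near the closed ball of center $y_0$ and radius $9R_0/\epsilon$. The procedure stops almost surely, at a point $y$ with $\|y-y_0\|\le8R_0/\epsilon$, and its expected number of evaluations is*

$$O\big((L/\epsilon)^4\log(2+R_0/\rho)\big).$$

*On failure, $w$ is a unit normal to $C$ at $p$, $\|F(y)-p\|\le R_0$, and $\pi_{R_0}(y,w)\le\epsilon$.*

*Proof.* An accepted step has length at most $r$ and lowers $R$ by at least $\epsilon r/8$. The total length is therefore at most $8R_0/\epsilon$. Since $r\le R\le R_0$, all evaluations lie in the stated ball.

If $t\le1/(4L^2)$, then in Step 3

$$\begin{aligned}\|F(y')-p\|^2&=R^2+2R\,(F_w(y')-F_w(y))+\|F(y')-F(y)\|^2\\&\le R^2-\epsilon Rr/2+L^2r^2\le R^2-\epsilon Rr/4\le(R-\epsilon r/8)^2,\end{aligned}$$

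and the step is accepted. So $t$ is halved at most $\log_2(8L^2)$ times, and each accepted step multiplies $R$ by at most $1-\epsilon^2/(64L^2)$. This bounds the number of calls to Procedure 1 by $O((L/\epsilon)^2\log(2+R_0/\rho))$. The remaining claims follow from Proposition 3.1 and the definition of $w$. □

Hence Algorithm 1 is well defined with probability one. We now describe the outcome of a trial.

**LEMMA 3.3.** *If the trial $(x,c,\tau,\epsilon)$ succeeds, then $y\in\tilde\Omega$ and $\phi_c(y)\le\phi_c(x)-\tau$. If it fails, then $w^0\ge0$, $u\in K(q)$, and*

$$\|y-x\|\le32\tau/\epsilon,\quad\|F(y)-p\|\le4\tau,\quad\|h(y)-q\|\le5\tau,\quad\pi_{4\tau}(y,w)\le\epsilon. \tag{3}$$

*If the failure is loose, then $w^0\le1/c$.*

*Proof.* On success, $F(y)$ is within $\rho$ of a point of $C$. Thus $h(y)\le0$ and

$$\phi_c(y)\le\phi_c(x)-2\tau+(1+cm_e)\rho\le\phi_c(x)-\tau.$$

The point $F(x)-(3\tau,\rho\mathbf 1)$ belongs to $C$, and $\sqrt m\,\rho\le\tau$. So $R_0\le4\tau$, and (3) follows from Proposition 3.2.

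A normal to $C$ at $p$ has the form $(w^0,\psi-cw^0\mathbf 1,\lambda)$, with $w^0\ge0$, $(\psi,\lambda)\ge0$ and $\langle(\psi,\lambda),q\rangle=0$. Therefore $u\in K(q)$. If $q^j<0$ for some $j\le m_e$, then $\psi^j=0$, and $cw^0=|u^j|\le1$. □

**LEMMA 3.4.** *Consider a sequence of failed trials of Algorithm 1 whose levels tend to infinity and whose starting points tend to a regular point $x^*$. Then $q\to h(x^*)$. Along a subsequence, $w$ tends to a vector $w_*=(w_*^0,u_*)$ with*

$$w_*^0>0,\qquad u_*\in K(h(x^*)),\qquad\pi_0(x^*,w_*)=0 .$$

*Proof.* Since $\tau_i/\epsilon_i\to0$, (3) gives $y\to x^*$ and $q\to h(x^*)$. Eventually $q^j<0$ for every $j$ with $h_j(x^*)<0$, and then $K(q)\subset K(h(x^*))$. The latter cone is closed. Let $w_*$ be an accumulation point of the unit vectors $w$. Then $u_*\in K(h(x^*))$ and $w_*^0\ge0$, and (1) gives $\pi_0(x^*,w_*)=0$. Regularity excludes $w_*^0=0$. □

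**LEMMA 3.5.** *If $\{x_k\}$ is bounded and its accumulation points are regular, then $c_k$ is eventually constant.*

*Proof.* Otherwise $c_k\to\infty$. Each trial that causes an increase satisfies $\epsilon_i\le1/c_k$ and, by Lemma 3.3, $w^0\le1/c_k$. So the levels of these trials tend to infinity and $w^0\to0$. On a subsequence where their starting points converge, this contradicts Lemma 3.4. □

The convergence theorem follows.

**THEOREM 3.6.** *Under Assumption 1, the following holds with probability one. Algorithm 1 generates an infinite sequence $\{x_k\}\subset\tilde\Omega$. If this sequence is bounded and its accumulation points are regular, then $c_k$ is eventually constant and every accumulation point is a KKT point of (P).*

*Proof.* The first claim follows from Proposition 3.2 and Lemma 3.3. By Lemma 3.5, $c_k=c$ for large $k$. From then on $\phi_c(x_k)$ is nonincreasing and bounded, so $\phi_c(x_k)-\phi_c(x_{k+1})\to0$.

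Fix $i$ with $c\epsilon_i\le1$. For large $k$, no trial of level at most $i$ succeeds, since that would lower $\phi_c$ by at least $\tau_i$. No trial increases $c_k$ either. The trial of level $i$ is therefore made, and it ends in a tight failure.

Let $x^*$ be an accumulation point. For each large $i$ we can choose an iteration $k_i$ with a tight failure at level $i$, in such a way that $x_{k_i}\to x^*$. Apply Lemma 3.4 to these trials. Tightness and $q\to h(x^*)$ give $f(x^*)=0$, so $x^*\in\Omega$. The vector $(\mu,\lambda)=u_*/w_*^0$ satisfies the remaining KKT conditions. □

**REMARK 3.1.** For continuously differentiable $F$, no randomness is needed. In Procedure 1 take $V_1=\nabla F_w(y)$ and $d_j=V_j/\|V_j\|$. Let $s$ be the first term of a fixed dense sequence in $[0,1]$ with $\langle\nabla F_w(y-srd_j),d_j\rangle<\epsilon/4$. Such a term exists by the mean value theorem and continuity. Then (2) holds without the expectation, and the conclusion of Theorem 3.6 holds for every run.

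For a bound on the work, we need uniform hypotheses. Fix $\delta,\epsilon\in(0,1]$.

**Assumption 2.** There are constants $L\ge1\ge\sigma>0$ and $\Delta$ such that

(i) $F$ is $L$-Lipschitz on $\mathbb R^n$;

(ii) $\phi_1(x_0)-\inf_{\mathbb R^n}f_0\le\Delta$;

(iii) $\pi_\delta(y,(0,u))\ge\sigma\|u\|$ whenever $q\le0$, $\|h(y)-q\|\le\delta$ and $u\in K(q)$.

Condition (iii) is a quantitative form of regularity. Indeed, suppose that all points of $\tilde\Omega$ are regular and that $\{x\mid h(x)\le\eta\mathbf 1\}$ is bounded for some $\eta>0$. Then the limiting argument of Lemma 3.4 shows that (iii) holds for some $\sigma$ and all small $\delta$.

**THEOREM 3.7.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $\tau_0=\sigma\delta/(70L)$, $\epsilon_0=\sigma\epsilon/(8L)$ and $x_{k+1}=\bar x$, until the first tight failure. One more call to Procedure 2 then gives a $(\delta,\epsilon)$-KKT point in $\tilde\Omega$. The expected total number of evaluations is*

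$$O\big((1+\Delta/\delta)\,\epsilon^{-4}\log(m+2)\big),$$

*with a constant depending only on $L$ and $\sigma$.*

*Proof.* At a failure of level $0$, (3) and Assumption 2 give

$$\sigma(1-w^0)\le\sigma\|u\|\le\epsilon_0+Lw^0,\qquad\text{so}\qquad w^0\ge\sigma/(4L). \tag{4}$$

If the failure is loose, Lemma 3.3 gives $c_k\le4L/\sigma$. Then $c_k\epsilon_0\le1$, and $c_k$ is doubled. Thus, up to the first tight failure, each iteration consists of one trial, $c_k\le8L/\sigma$, and there are at most $\log_2(8L/\sigma)$ loose failures.

The quantity

$$\frac{\phi_{c_k}(x_k)-\inf f_0}{c_k}=\frac{f_0(x_k)-\inf f_0}{c_k}+\sum_{j=1}^{m_e}|f_j(x_k)|$$

is nonnegative, starts at no more than $\Delta$, and never increases. Each success lowers it by at least $\tau_0\sigma/(8L)$. A tight failure $(y,p,w)$ therefore occurs within $O(1+\Delta/\delta)$ trials. By (4), the multipliers $(\mu,\lambda)=u/w^0$ satisfy $\pi_{4\tau_0}(y,(1,\mu,\lambda))\le\epsilon$.

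Now call Procedure 2 from $y$, with the same $\rho$, threshold $\sigma/2$, and the larger set $\{(z^0,z)\mid z\le-\rho\mathbf 1\}$. The initial distance is at most $4\tau_0$. A failure would give $\tilde y$, $\tilde q\le0$ and a unit vector $\tilde u\in K(\tilde q)$ with $\|h(\tilde y)-\tilde q\|\le5\tau_0$ and $\pi_{4\tau_0}(\tilde y,(0,\tilde u))\le\sigma/2$. This contradicts (iii).

So the call returns $x\in\tilde\Omega$ with $\|x-y\|\le64\tau_0/\sigma$. We have $\|x-y\|+4\tau_0\le\delta$ and $\|h(x)-q\|\le69L\tau_0/\sigma\le\delta$. Since $q$ has the form $(0,s)$, the point $x$ is a $(\delta,\epsilon)$-KKT point.

In every call, $R_0/\rho\le4(1+8Lm/\sigma)$. The bound now follows from Proposition 3.2. □

If the start is feasible and the iterates are allowed to leave $\tilde\Omega$, the logarithm can be dropped.

**PROPOSITION 3.8.** *Let Assumption 2 hold, with $x_0\in\Omega$. A $(\delta,\epsilon)$-KKT point can be found in $O((1+\Delta/\delta)\epsilon^{-4})$ expected evaluations, with a constant depending only on $L$ and $\sigma$.*

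*Proof.* Put $y_0=x_0$. For $k=1,2,\dots$, obtain $y_k$ by running Procedure 2 from $y_{k-1}$, with $\rho=\delta/2$, threshold $\sigma\epsilon/(8L)$, and

$$C=\{(z^0,0,s)\mid z^0\le f_0(x_0)-k\delta/2,\ s\le0\}.$$

Each call has $R_0\le\delta$. Success of the $k$th call implies $(k-1)\delta/2\le\Delta$. At the first failure, write $p=(p^0,q)$ and $w=(w^0,u)$. Then $w^0\ge0$, $u\in K(q)$ and $\|h(y)-q\|\le\delta$. So (4) applies, and $y$ is a $(\delta,\epsilon)$-KKT point with multipliers $u/w^0$. □

## 4 LOWER BOUND

We consider arbitrary randomized algorithms that receive $x_0$ and learn about $F$ through a *local oracle*. The answer of such an oracle at a point depends only on the restriction of $F$ to an arbitrarily small neighborhood of that point. It may include the value and the whole generalized Jacobian. Queries need not be feasible or bounded.

**THEOREM 4.1.** *There are absolute constants $L\ge1$ and $\kappa>0$ with the following property. For all $\delta,\epsilon\in(0,\kappa]$ there are $n$ and $m_e$, bounded by a fixed polynomial in $1/\epsilon$, such that every randomized algorithm making at most*

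$$\kappa\,\epsilon^{-4}\min\{\delta^{-1},\epsilon^{-2}\}$$

*oracle calls fails, with probability at least $9/10$, to output a $(\delta,\epsilon)$-KKT point of some problem of that size. This problem has $m_i=0$ and $x_0\in\Omega$, and it satisfies Assumption 2 with constants $L$, $\sigma=1/2$ and $\Delta=1$.*

The problem is a chain of links, grouped into stages of $N$ links, with $N$ of order $\epsilon^{-2}$. A link gives the Lagrangian a descent direction unless a large multiplier on that link is followed by a large multiplier on the next. This rules out approximate KKT points until the whole chain has been uncovered, and uncovering one link takes $N$ calls.

We take the random rotation and the compression of $\mathbb R^n$ into a ball from [2]. Our use of an order statistic to reveal one vector per call is a variant of the maximum function of [13]. The notation below is local to this section. We first work with $\delta=1$, and constants in $O(\cdot)$ are absolute.

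Let $N$ exceed a suitable absolute constant, and let $1\le S\le N$ be an integer. Put

$$T=SN,\quad\beta=N^{-1/2},\quad\Theta=30/\beta,\quad\omega=N^{-4},\quad\gamma=\omega/(20N).$$

Stage $s$, for $1\le s\le S$, is the index set $I_s=\{(s-1)N+1,\dots,sN\}$. Fix an orthonormal family, called the *frame*, of vectors $e_t$ and $e_{ti}$ in $\mathbb R^D$, where $1\le t\le T$ and $1\le i\le3N$. For $x=(a,b,\eta)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^S$, set

$$\xi_t=\langle e_t,a\rangle,\qquad Y_{ti}=\langle e_{ti},a\rangle+5i\gamma,\qquad z_t=\langle e_t,b\rangle .$$

Let $Y_{t(1)}\le\dots\le Y_{t(3N)}$ be the numbers $Y_{ti}$ in increasing order, and let $[\,\cdot\,]$ denote projection on $[-\omega,\omega]$. Define $\chi_T=1$ and

$$\chi_t=\min_{t'>t}\min\{1,(2-2\xi_{t'}/\beta)^+\},\qquad0\le t<T.$$

Thus $0\le\chi_0\le\dots\le\chi_T$, and $\chi_{t-1}=0$ when $\xi_t\ge\beta$. Next define

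$$y_t=\beta\sum_{i=1}^{2N}\big(Y_{t(i)}-\chi_t[Y_{t(i)}]\big),\qquad E=\sum_{t=1}^T(\chi_t-\chi_{t-1})\big(\omega-[Y_{t(N)}]\big),$$

$$p_t=(\beta-\xi_t)^++(-y_t)^+,\qquad r_t=(\min\{\xi_t-\beta,\,y_t\})^+ .$$

Let $\hat r_0=\Theta$. For $t\ge1$, let $\hat r_t=\min\{r_t,\Theta\}$ if $N$ divides $t$, and $\hat r_t=r_t$ otherwise. Finally, set

$$A(a)=\Big(\sum_{t=1}^T(p_t+\hat r_{t-1}+\xi_t-\beta)e_t-a,\ \ \Big(\beta\sum_{t\in I_s}r_t\Big)_{s=1}^S\Big),\qquad B(a)=E+2\beta\sum_{s=1}^S(\Theta-\hat r_{sN}),$$

$$\Phi_s(b,\eta)=\beta\sum_{t\in I_s}(z_t-\beta)^+-\eta^s,\qquad\Psi(b,\eta)=\|(\Phi_1^+,\dots,\Phi_S^+)\| .$$

The objective and the equality constraints of the preliminary problem are

$$G_0(x)=B(a)+\Psi(b,\eta),\qquad G_1(x)=A(a)-(b,\eta).$$

Write $G=(G_0,G_1)$. We have $G_0\ge0$. The point $x^{\rm in}=(0,\Theta e_1,0)$ satisfies $G_1(x^{\rm in})=0$ and $G_0(x^{\rm in})\le90S$. The function $\Psi$ is convex and $\sqrt2$-Lipschitz.

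Suppose for a moment that the $\chi_t$ are frozen at their values at a point $a'$. Sorting is nonexpansive, so $y_t$ is then a $\sqrt2$-Lipschitz function of $(Y_{ti})_i$, and $E$ is $1$-Lipschitz. Different links depend on orthogonal coordinates, and $\beta\sqrt S\le\beta\sqrt N=1$. Hence the frozen versions of $A$ and $B$ are $O(1)$-Lipschitz.

Each $\chi_t$ is $2\sqrt N$-Lipschitz in $a$. Changing every $\chi_t$ by at most $\alpha$ changes the vector $(y_t)$ by at most $2\sqrt{NT}\,\omega\alpha$, and $E$ by at most $4T\omega\alpha$. Since $T\le N^2$,

$$(A,B)\text{ differs at }a\text{ from its version frozen at }a'\text{ by }O(\beta^3)\|a-a'\|. \tag{5}$$

In particular, $G$ is $O(1)$-Lipschitz.

**LEMMA 4.2.** *There is an absolute constant $\kappa_1>0$ such that, if $r_T(a)=0$ and $\|G_1(x)\|\le1$, then for every $\mu$*

$$\operatorname{dist}\big(0,\partial_1(G_0+\langle\mu,G_1\rangle)(x)\big)\ge\kappa_1\beta .$$

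*Proof.* Let $v=(v_1,v_2)$ belong to this set, where $v_1$ corresponds to $a$ and $v_2$ to $(b,\eta)$. The Lagrangian is a function of $a$ plus a function of $(b,\eta)$. Hence

$$v_1\in\partial_1(B+\langle\mu,A\rangle)(a),\qquad\bar\mu:=\mu+v_2\in\partial_1\Psi(b,\eta)\subset\partial_2\Psi(A(a)).$$

Put $\ell=B+\langle\bar\mu,A\rangle$. Then $\operatorname{dist}(0,\partial_1\ell(a))=O(\|v\|)$, so it suffices to show that this distance is at least $\beta/10$.

By the chain rule for convex functions, each subgradient of $\Psi$ has the form

$$\Big(\sum_t\mu_te_t,\ -\nu\Big),\qquad\|\nu\|\le1,\qquad0\le\mu_t\le\beta\nu_s\quad(t\in I_s).$$

These conditions define a convex set, so $\bar\mu$ has this form too. With $\mu_{T+1}=0$, and up to an additive constant,

$$\ell=E+\sum_{s=1}^S\Big(\sum_{t\in I_s}\big(\mu_tp_t-\beta\nu_sr_t+\mu_{t+1}\hat r_t\big)-2\beta\hat r_{sN}\Big). \tag{6}$$

The vectors $d_t=e_t+\beta\sum_ie_{ti}$ are mutually orthogonal and have norm $2$. Let a dot denote the right derivative along $d_t$ at an arbitrary point, with all the $\chi$'s frozen there. Only link $t$ moves: $\dot\xi_t=1$ and $\dot Y_{ti}=\beta$. We claim that

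$$\dot p_t\le0,\qquad\dot r_t\ge0,\qquad\dot E\le0,\qquad-\dot p_t+\dot r_t-\dot E/\beta\ge1. \tag{7}$$

The signs follow from monotonicity. If $\xi_t<\beta$, then $-\dot p_t\ge1$. Suppose that $\xi_t\ge\beta$. Considering $y_t<0$ and $y_t\ge0$ separately gives $-\dot p_t+\dot r_t\ge\min\{1,\dot y_t\}$. If $Y_{t(N)}\notin[-\omega,\omega)$, then at least $N$ of the $2N$ smallest entries lie outside that interval, so $\dot y_t\ge N\beta^2=1$. Otherwise $\dot y_t\ge1-\chi_t$, while $-\dot E/\beta=\chi_t$ because $\chi_{t-1}=0$. This proves (7).

We shall find $d$ with $\|d\|=2$ along which the frozen derivative of $\ell$ is at most $-\beta/4$ at every point within distance $2$ of $a$. By (5), for large $N$, all gradients there then satisfy $\langle\nabla\ell,d\rangle\le-\beta/5$. This gives the required bound $\beta/10$.

*Case 1: $\Theta/4\le r_t(a)\le3\Theta/4$ for some $t=sN$.* For large $N$ we have $0<r_t<\Theta$ throughout the ball. So $\dot p_t=0$ and $\hat r_t=r_t$ there. Since $\mu_{t+1}\le\beta$, (6) and (7) give $\dot\ell\le\dot E-\beta\dot r_t\le-\beta$. Take $d=d_t$.

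*Case 2: there is no such $t$.* Since $r_T(a)=0$, there is a first $s$ with $r_{sN}(a)<\Theta/4$, and then $\hat r_{(s-1)N}(a)>3\Theta/4$. At the point $A(a)$ we have $z_t=p_t+\hat r_{t-1}-\beta$, so $(z_t-\beta)^+\ge\hat r_{t-1}-2\beta$. Telescoping gives

$$\Psi^*:=\Psi(A(a))\ge\Phi_s(A(a))\ge\beta(\hat r_{(s-1)N}-r_{sN})-2\ge13 .$$

The vector $\bar\mu$ is a convex combination of subgradients at points within distance $2$ of $A(a)$, and $\Psi$ is $\sqrt2$-Lipschitz. As $4\sqrt2<6$,

$$\Psi(\zeta)\ge\Psi^*+\langle\bar\mu,\zeta-A(a)\rangle-6\qquad\text{for all }\zeta. \tag{8}$$

For every stage $s$, let $M_s=\max_{t\in I_s}\mu_t$, so that $M_s\le\beta\nu_s\le\beta$. The last $S$ components of $A(a)$ are nonnegative. Starting from $A(a)$, we can therefore make $\Phi_s$ nonpositive by lowering the $z_t$, $t\in I_s$, by amounts with sum $\Phi_s^+(A(a))/\beta$. Do this in all stages, and apply (8) to the resulting point. By the Cauchy–Schwarz inequality,

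$$0\ge\Psi^*-\|M\|\Psi^*/\beta-6,\qquad\text{so}\qquad\|M\|\ge\beta/2 .$$

Let $t=t(s)$ be the last index in $I_s$ with $\mu_t\ge M_s/2$. If $t<sN$, the total coefficient of $r_t$ in (6) is $\mu_{t+1}-\beta\nu_s\le-M_s/2$. If $t=sN$, the coefficient of $r_t$ is at most $-M_s$, and that of the nondecreasing quantity $\hat r_t$ is negative. In both cases (7) gives $\dot\ell\le-M_s/2$ along $d_{t(s)}$.

The frozen function is a sum over links. Along $d=\sum_sM_sd_{t(s)}/\|M\|$, its derivative is therefore at most $-\|M\|/2\le-\beta/4$. □

We next limit what one call can reveal. A *state* is a pair $(k,J)$ with $1\le k\le T$, $J\subset\{1,\dots,3N\}$ and $|J|<N$. Its *disclosed* vectors are $e_1,\dots,e_k$, all $e_{ti}$ with $t<k$, and the $e_{ki}$ with $i\in J$. A point $x$ is *blind* if $|\langle e,a\rangle|<\gamma$ and $|\langle e,b\rangle|<\gamma$ for every undisclosed frame vector $e$.

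**LEMMA 4.3.** *To each state and point $x$ one can assign an index $i^*\notin J$, using only $x$ and the disclosed vectors, so that the following holds whenever $x$ is blind. First, $r_T(a)=0$. Second, $G$ is unchanged near $x$ if all undisclosed vectors other than $e_{ki^*}$ are replaced by zero.*

*Proof.* Blindness is an open condition, and it is preserved when undisclosed vectors are replaced by zero. At a blind point, $\xi_t<\beta/2$ and $z_t<\beta$ for $t>k$. So $\chi_t=1$ for $t\ge k$, and the other $\chi_t$ and $\Psi$ involve only disclosed vectors.

Every undisclosed $Y_{ti}$ lies in $(0,\omega)$, where the nondecreasing map $Y\mapsto Y-[Y]$ vanishes. Hence $y_t=0$ for $t>k$, and $y_k$ involves only disclosed vectors. Since more than $2N$ entries of link $k$ are undisclosed, $y_k\le0$. It follows that $r_t=0$ for $t\ge k$. For $t>k$, the term containing $e_t$ in the sum defining $A$ vanishes, as does the $t$th term of $E$. Undisclosed vectors can thus enter $G$ only through $Y_{k(N)}$.

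Let $\hat Y$ be the value of $Y_{k(N)}$ at $x$ when all undisclosed vectors are replaced by zero. At most one $i$ satisfies $|5i\gamma-\hat Y|\le2\gamma$. Let $i^*$ be this index if it exists and is not in $J$. Otherwise let $i^*$ be the least index not in $J$.

For both the true and the modified frame, at $x$ and hence nearby, $Y_{k(N)}$ lies in $(\hat Y-\gamma,\hat Y+\gamma)$. Each undisclosed $Y_{ki}$ with $i\ne i^*$ lies outside this interval, on the same side as $5i\gamma$. All other entries agree for the two frames, so $Y_{k(N)}$ agrees too. □

To handle unbounded queries, define the final problem $F=(f_0,f)$ by

$$\theta(X)=\big(1+N^{-10}\|X\|^2\big)^{1/2},\qquad x(X)=X/\theta(X),\qquad F(X)=\theta(X)\,G(x(X)).$$

The map $x(\cdot)$ is a nonexpansive diffeomorphism onto the open ball of radius $N^5$. Let $X_0$ be the preimage of $x^{\rm in}$. It depends on the frame only through $e_1$, and $\theta(X_0)\le2$. Thus $f(X_0)=0$, $f_0(X_0)\le180S$ and $f_0\ge0$.

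**LEMMA 4.4.** *$F$ is $L$-Lipschitz for an absolute constant $L\ge1$, and $\pi_1(X,(0,u))\ge\|u\|/2$ for all $X$ and $u$. If $\epsilon\le\kappa_1\beta/2$ and $r_T=0$ at $x(X)$, then $X$ is not a $(1,\epsilon)$-KKT point.*

*Proof.* At points of differentiability, with $x=x(X)$,

$$F'(X)=G'(x)+\big(G(x)-G'(x)x\big)\nabla\theta(X)^T,\qquad\|\nabla\theta(X)\|\le N^{-5}.$$

The vector $G(x)-G'(x)x$ is the derivative of $\alpha G(x/\alpha)$ at $\alpha=1$. The map $\alpha G(\cdot/\alpha)$ is given by the formulas for $G$ with the thresholds multiplied by $\alpha$. These thresholds are $\gamma$, $\omega$, $\Theta$, and the occurrences of $\beta$ that are compared with $\xi_t$ or $z_t$.

Each $\chi_t$ is $O(1)$-Lipschitz in $\alpha$ near $1$, because it varies only through ratios $\xi_{t'}/(\alpha\beta)$ lying in $[1/2,1]$. It multiplies only quantities of size $O(\omega)$. So each link contributes $O(\Theta)$ to the derivative in $\alpha$, uniformly in $x$, and the total is $O(T\Theta)=O(N^{5/2})$. For large $N$,

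$$\|F'(X)-G'(x(X))\|\le N^{-2}. \tag{9}$$

The first two claims follow, since $G$ is $O(1)$-Lipschitz and the derivative of $G_1$ in $(b,\eta)$ is $-I$.

Suppose that $X$ is a $(1,\epsilon)$-KKT point with multiplier $\mu$. Then $\|\mu\|/2\le\epsilon+L$, so $\|(1,\mu)\|\le5L$. Also $\|G_1(x(X))\|\le1$. By (9) and the nonexpansiveness of $x(\cdot)$, the distance in Lemma 4.2 is at most $\epsilon+5LN^{-2}$. For large $N$ this is less than $\kappa_1\beta$, a contradiction. □

*Proof of Theorem 4.1.* Take

$$N=\big\lfloor(\kappa_1/(2\epsilon))^2\big\rfloor,\qquad S=\min\{N,\lfloor1/(180\delta)\rfloor\}.$$

If $\kappa$ is small enough, then $N$ is large, $S\ge1$, and the permitted number of calls is less than $TN=SN^2$. The problem $\delta F(\cdot/\delta)$, started at $\delta X_0$, satisfies Assumption 2 with the stated constants. Its $(\delta,\epsilon)$-KKT points are $\delta$ times the $(1,\epsilon)$-KKT points of $F$. It therefore suffices to consider $F$.

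Draw the frame uniformly at random, and fix the random choices of the algorithm. Run the algorithm against the following simulated oracle, starting in state $(1,\emptyset)$. At a query $X$, compute $i^*$ for $x(X)$ and add it to $J$. Answer for the function obtained by replacing all vectors that are still undisclosed by zero. If now $|J|=N$, pass to state $(k+1,\emptyset)$. With fewer than $TN$ calls, $k$ never exceeds $T$.

In this run, each query, each choice of $i^*$, and the output are functions of vectors disclosed earlier. Conditionally on those vectors, each undisclosed vector is uniform on the unit sphere of their orthogonal complement. That space has dimension at least $D-P$, where $P=T(3N+1)$. Since $\|x(X)\|\le N^5$, Chebyshev's inequality and a union bound show that $x(X)$ fails to be blind for some query or for the output with probability at most

$$\frac{TN\cdot P\cdot N^{10}}{\gamma^2(D-P)} .$$

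This is at most $1/10$ for some $D$ polynomial in $N$. Then $n=2D+S$ and $m_e=D+S$ are polynomial in $1/\epsilon$.

Outside this event, Lemma 4.3 and induction on the calls show that the simulated run coincides with the true run, and that $r_T=0$ at the output. By Lemma 4.4, the output is not a $(1,\epsilon)$-KKT point. Averaging over the random choices of the algorithm, we find a frame for which it fails with probability at least $9/10$. □

**COROLLARY 4.5.** *Let $L$ and $\kappa$ be as in Theorem 4.1, and let $\delta,\epsilon\in(0,\kappa]$ with $\delta\ge\epsilon^2$. Consider the problems, of all sizes, that have $x_0\in\Omega$ and satisfy Assumption 2 with constants $L$, $\sigma=1/2$ and $\Delta=1$. The least worst-case number of evaluations with which a randomized algorithm finds a $(\delta,\epsilon)$-KKT point with probability at least $1/2$ lies between two positive absolute multiples of $\delta^{-1}\epsilon^{-4}$.*

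*Proof.* The lower bound is Theorem 4.1. The upper bound follows from Proposition 3.8 and Markov's inequality. □

## 5 CONCLUSION

With a suitable search procedure, the Mayne–Polak scheme needs neither differentiability nor linear independence. Bounded iterates and regular accumulation points suffice, almost surely, for a finite penalty parameter and KKT accumulation points. In the setting of Corollary 4.5, the cost of Algorithm 1 is optimal up to a factor $O(\log(m+2))$.

The lower bound concerns stationarity of the Lagrangian, with constraint violation measured in the Euclidean norm, and it uses many constraints. It does not determine the optimal cost when $m$ is fixed or when $\delta$ is much smaller than $\epsilon^2$. We also make no claim about local rates, so the superlinear convergence result of [11] for smooth problems is not extended here.
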